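# The Limits of Black-Box Query Reweighting for Fitness-for-Use

Claude

*Autonomous unpublished manuscript*

## Abstract

A private data release is fit for use when every query meets its own variance target. Many matrix mechanisms minimize a weighted sum of variances instead. Xiao et al. showed that this can miss a target by a factor of order $\sqrt m$ on $m$ queries, and that two natural choices of weights can make matters worse. We ask how quickly adaptive reweighting can repair this. We consider all schemes, including randomized ones, that call an exact total-error optimizer for Gaussian mechanisms and learn about the workload only from the covariances of the query answers it produces. Our bounds are worst-case over workloads with real coefficients.

If the scheme must output one of the optimizer's mechanisms, then $o(\log m)$ calls still leave a factor of $m^{1/2-o(1)}$. Reaching a factor of $1+\eta$, for $m^{-1/20}\le\eta\le1$, takes $\Theta(\eta^{-1}\log^2m)$ calls. If the scheme may divide the privacy budget among the returned mechanisms, then any fixed number $T$ of calls gives $\Theta(m^{1/(2T)})$, and reaching $1+\eta$ in the same range takes $\Theta(\eta^{-1}\log m)$ calls.

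## 1 Introduction

An agency that publishes statistics under differential privacy serves many users, and each of them needs particular answers to be accurate. Xiao, Ding, Wang, Zhang and Kifer [1] modeled this by giving each linear query a variance target. They then optimized correlated Gaussian noise to meet all targets at the least privacy cost.

Much of the work on matrix mechanisms minimizes weighted total error instead [2, 3, 4, 5]. Xiao et al. gave two reasons why this is not enough. On a workload of $m$ queries, the mechanism with the least total error exceeds one target by a factor of order $\sqrt m$. On the same workload with unequal targets, weighting each query by the inverse of its target, or by the inverse square root, can enlarge the violation.

A data publisher would not stop after one attempt. She would look at which queries missed their targets, change the weights, and run the optimizer again. Nearly perfect weights always exist, so the question is how long it takes to find them.

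We study two kinds of schemes. A *selecting* scheme releases one of the mechanisms that the optimizer returned. A *pooling* scheme divides the privacy budget among them. The *ratio* of a mechanism is the factor by which its worst query misses its target, at the least privacy cost for which all targets can be met.

**Table 1: Optimizer calls needed in the worst case, for large $m$.**

| Desired ratio | Selecting | Pooling |
|---|---|---|
| $m^\gamma$, for fixed $0<\gamma<1/2$ | $\Theta(\log m)$ | exactly $\lceil 1/(2\gamma)\rceil$ |
| $1+\eta$, for $m^{-1/20}\le\eta\le1$ | $\Theta(\eta^{-1}\log^2 m)$ | $\Theta(\eta^{-1}\log m)$ |

We prove the following results, which together give Table 1.

- **The square-root gap survives adaptive reweighting.** For every selecting scheme with $o(\log m)$ calls, some workload forces a ratio of $m^{1/2-o(1)}$. A single call with inverse-target weights already guarantees $\sqrt m$.
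- **Good weights cost an extra logarithm.** Even a ratio of 2 requires $\Omega(\log^2m)$ calls for selecting, while $O(\log m)$ calls suffice for pooling.
- **Two short algorithms match the lower bounds.** In particular, multiplying each weight by the square of its query's variance-to-target ratio, and pooling the $T$ results, guarantees a ratio of $m^{1/(2T)}$.

The lower bounds concern schemes that see the workload only through the optimizer. They do not apply to algorithms, such as that of [1], that read the workload matrix. The hard workloads have real coefficients. For deterministic schemes with $T$ calls their domain size is $O(mT)$, and for randomized schemes we do not bound it.

Section 2 gives notation, Section 3 defines the problem, and Section 4 reviews related work. The lower bounds are in Section 5 and the algorithms in Section 6. Section 7 lists open questions. Proofs are in the appendix.

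## 2 Notation and Background

**Table 2: Notation.**

| Symbol | Meaning |
|---|---|
| $\mathbf W=\mathbf L\mathbf B$ | Workload of $m$ queries on a domain of size $d$ |
| $\mathbf X$ | Inverse of the noise covariance |
| $v_j$ and $u_j=1/v_j$ | Variance and precision of query $j$ |
| $K$ | Achievable precision vectors |
| $\lambda$ | Query weights |
| $T$ and $R$ | Number of calls and desired ratio |

Inequalities and reciprocals of vectors are taken entrywise. For a set $S\subseteq[m]$, we write $\mathbf 1_S$ for its indicator vector and $\lambda(S)=\sum_{j\in S}\lambda_j$.

A dataset is a vector $\mathbf x$ of $d$ counts. A workload is a real $m\times d$ matrix $\mathbf W$ with no zero row, together with variance targets $c_j>0$. Dividing row $j$ by $\sqrt{c_j}$ makes every target equal to 1, and we assume this from now on. Fix a factorization $\mathbf W=\mathbf L\mathbf B$ in which the rows of $\mathbf B$ form a basis of the row space of $\mathbf W$. Let $\mathbf b_i$ be the columns of $\mathbf B$ and $\mathbf l_j$ the rows of $\mathbf L$.

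**Definition 1 (Linear query mechanism [1, 8]).** For $\mathbf X\succ0$, the mechanism $\mathbf X$ outputs $\mathbf L(\mathbf B\mathbf x+N(0,\mathbf X^{-1}))$. Query $j$ has variance $v_j(\mathbf X)=\mathbf l_j\mathbf X^{-1}\mathbf l_j^\top$. The squared privacy cost is $\Delta^2(\mathbf X)=\max_i\mathbf b_i^\top\mathbf X\mathbf b_i$.

The privacy cost determines the mechanism's entire $(\epsilon,\delta)$ curve [1]. Let $\mathcal X=\{\mathbf X\succ0:\Delta^2(\mathbf X)\le1\}$, and define
$$\mathrm{OPT}=\min_{\mathbf X\in\mathcal X}\max_jv_j(\mathbf X),\qquad \mathrm{ratio}(\mathbf X)=\frac{\Delta^2(\mathbf X)\max_jv_j(\mathbf X)}{\mathrm{OPT}}.$$
The ratio is at least 1 and does not change when the noise is rescaled.

## 3 The Reweighting Problem

### 3.1 The Optimizer and Pooling

Given weights $\lambda\in(0,\infty)^m$, the *optimizer* finds the mechanism $\mathbf X_\lambda\in\mathcal X$ that minimizes $\sum_j\lambda_jv_j(\mathbf X)$. This is the convex program of Yuan et al. [3]. We write $v(\lambda)$ and $u(\lambda)$ for its variances and precisions.

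A *pool* of $\mathbf X_1,\dots,\mathbf X_T$ is a convex combination $\sum_t\theta_t\mathbf X_t$. It corresponds to giving mechanism $t$ a share $\theta_t$ of the squared privacy cost and merging the outputs by generalized least squares.

**Lemma 1.**

(a) *A pool of mechanisms in $\mathcal X$ lies in $\mathcal X$, and its precisions are at least $\sum_t\theta_tu(\mathbf X_t)$. Hence $K=\{u>0:u\le u(\mathbf X)\text{ for some }\mathbf X\in\mathcal X\}$ is convex.*

(b) *The minimum defining $\mathrm{OPT}$ is attained. The mechanism $\mathbf X_\lambda$ exists, is unique, and has privacy cost 1. With $y_j=\lambda_j/u_j(\lambda)^2$,*
$$\langle y,\,u'-u(\lambda)\rangle\le0\quad\text{for all }u'\in K.\tag{1}$$

### 3.2 The Formal Problem

**Definition 2 (Reweighting scheme).** A $T$-call scheme knows $m$. In round $t=1,\dots,T$ it submits weights $\lambda^t$, which may depend on earlier replies and on random coins. The reply is the covariance $\mathbf L\mathbf X_{\lambda^t}^{-1}\mathbf L^\top$ of the noisy query answers. A *selecting* scheme then outputs one of the mechanisms $\mathbf X_{\lambda^t}$. A *pooling* scheme outputs a pool of them, with shares of its choice.

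There is no limit on the scheme's computation. A procedure that ends by proposing untested weights is a selecting scheme with one more call. The baselines CA, wCA-I and wCA-II of [1] are selecting schemes with $T=1$.

**Problem 1.** Determine $T_{\rm sel}(m,R)$ and $T_{\rm pool}(m,R)$. These are the least $T$ for which some selecting or pooling scheme, respectively, has ratio at most $R$ with probability at least $1/2$ on every workload of $m$ queries.

## 4 Related Work

The quantity OPT is the square of the factorization norm $\gamma_2$ [8]. By duality, it equals the largest optimal weighted average error over all weightings; see Nikolov and Tang [9]. For marginals, ResidualPlanner [6] optimizes the maximum variance directly. Lebeda, Nikolov and Tang [7] handle marginals and product queries by maximizing an explicit concave function of the weights. These methods use the structure of the workload. We know of no earlier lower bound for adaptive reweighting of matrix mechanisms.

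In terms of precisions, the optimizer computes a weighted $\alpha$-fair point of $K$ with $\alpha=2$, and fitness-for-use asks for a max-min point. Bertsimas, Farias and Trichakis [10] bounded the loss in minimum utility of a single $\alpha$-fair allocation. The order $\sqrt m$ for one call should be credited to their work and to [1].

Our pooling algorithm is a multiplicative weights method [11]. Its telescoping analysis follows the pattern that Cohen, Cousins, Lee and Yang [12] used for John ellipsoids, and squared updates appear in Ene and Vladu [13]. Our selecting algorithm is a damped and padded $\ell_p$ reweighting, an idea familiar from regression [14]. The main contribution of this paper is the lower bounds.

Klein and Young [15] proved iteration lower bounds for packing and covering with a linear optimization oracle. Our oracle is nonlinear, and pooling beats their inverse-square dependence on the accuracy. Aguirre and Ostrovskii [16] ruled out acceleration for entropy-smooth minimization. That result is closest in spirit to the factor $1/\eta$ in our pooling bound, but it concerns function values in a different model. Golowich et al. [17] separated last from averaged iterates for a restricted class of saddle-point methods. For John ellipsoids, Li et al. [18] proved a barrier for uniform averaging and left oracle lower bounds open. Our results do not cover their oracle.

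Revealing a hard instance one piece per call goes back to Nemirovski and Yudin [19]. Our treatment of randomized schemes resembles the probabilistic zero-chains of Arjevani et al. [20].

## 5 Theoretical Analysis

### 5.1 Analytical Case Study

The first result lets us design hard workloads by designing polytopes.

**Lemma 2.**

(a) *Let $\mathbf A\ge0$ be an $r\times m$ matrix with no zero column. There is a workload with $d<2mr$ and $\mathbf L=\mathbf I$ for which $K=\{u>0:\mathbf Au\le\mathbf 1\}$ and $\mathbf X_\lambda=\mathrm{diag}(u(\lambda))$ for all $\lambda$.*

(b) *For every polytope $G\subset(0,\infty)^m$, there is such a workload for which $K$ consists of the positive vectors lying below some point of $G$. Then $u(\lambda)$ is the minimizer of $\sum_j\lambda_j/u_j$ over $G$. If $\mathbf 1\in G$, then $\mathrm{OPT}\le1$.*

For example, fix a set $S$ and a number $0<f<1$. Let $u^\circ$ equal $f$ on $S$ and 2 elsewhere, and let $G$ be the segment from $\mathbf 1$ to $u^\circ$. If $\lambda(S)\le f^2\lambda([m])/5$, the first-order condition shows that the optimizer returns $u^\circ$. It sacrifices the queries in $S$ to improve the others. A single hidden query therefore suffers a ratio of order $\sqrt m$.

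This reply exposes $S$, so a second call can repair it. In our constructions, each repair makes a new sacrifice possible, and that sacrifice has no effect on the earlier replies.

### 5.2 The Square-Root Gap Persists

**Theorem 3.** *Let $1\le T\le\log_2m$. For every $T$-call selecting scheme there is a workload of $m$ queries on which, with probability at least $9/10$, its ratio is at least*
$$\sqrt m\left(\frac{T}{256\log_2m}\right)^{3T}.$$
*For $T=o(\log m)$ this is $m^{1/2-o(1)}$.*

Nesting the example inside itself does not prove this, because each level shrinks the hidden set by a factor $f^2$. We instead sacrifice groups at all scales at once. Group $k$ has precision $2^{-k}$ and holds roughly a $4^{-k}$ fraction of the queries.

One variable $w$ repairs all groups, and it also unlocks a copy of the construction inside each of them. Whatever value $w$ takes, the copy in the group with $2^{-k}\approx w$ is fully unlocked. That group is small, but its precision is already low enough to make up for its size. Very little is therefore lost from one level to the next.

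### 5.3 Pooling and Small Ratios

Plain nesting does give the right exponent for pooling.

**Theorem 4.** *Let $m\ge2$. For every $T$-call pooling scheme there is a workload of $m$ queries on which, with probability at least $9/10$, its ratio is at least $m^{1/(2T)}/(40\sqrt T)$.*

For small ratios we link many nested instances together.

**Theorem 5.** *There are absolute constants $c>0$ and $m_0$ such that, for $m\ge m_0$ and $1+m^{-1/20}\le R\le m^{1/20}$,*
$$T_{\rm sel}(m,R)\ge\frac{c\ln^2m}{\ln R\,\ln(2R)},\qquad T_{\rm pool}(m,R)\ge\frac{c\ln m}{\ln R}.$$

The instance consists of stages, each of which takes about $\ln m/\ln(2R)$ calls to explore. Every stage has a capacity for sacrificing queries. Unused capacity is multiplied by $R^2$, capped at 1, and passed to the next stage. If the explored stages are all nearly repaired, the next stage thus has full capacity, and the optimizer uses it.

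To keep later stages hidden, the reward for a sacrifice falls by a factor $R^2$ per stage. This leaves room for about $\ln m/\ln R$ stages.

### 5.4 Scope of the Lower Bounds

**Proposition 6.** *In Theorems 3–5:*

(a) *The bounds hold even if the scheme is told the workload up to the order of its rows.*

(b) *For a deterministic $T$-call scheme, the hard workload can be taken to have $d<2m(T+1)$.*

(c) *Suppose a scheme may output any positive definite noise covariance for the $m$ answers, provided that its privacy cost is at most 1 on every workload and for every outcome of its coins. On the hard workloads, its variances are no smaller than those of some pool of the returned mechanisms.*

## 6 Algorithms

### 6.1 Pooling

**Algorithm 1.**

1. Set $\lambda^1=\mathbf 1$.
2. For $t=1,\dots,T$, call the optimizer on $\lambda^t$ and set $\lambda_j^{t+1}=\lambda_j^t\,v_j(\lambda^t)^2$.
3. Output the pool with equal shares.

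**Theorem 7.** *On every workload, Algorithm 1 has ratio at most $m^{1/(2T)}$.*

### 6.2 Selecting

The second algorithm tracks a pool, but uses it only to choose weights. For $p\ge1$, let
$$F(v)=\|v\|_p+\frac{\|v\|_1}{pm},\qquad \nabla F(v)_j=\left(\frac{v_j}{\|v\|_p}\right)^{p-1}+\frac1{pm}.$$
The second term keeps every weight away from zero, which lets us control every query in the last reply.

**Algorithm 2.**

1. Set $\bar v=v(\mathbf 1)$.
2. Repeat $\lceil p\ln(2m^2p^4)\rceil$ times: obtain $v=v(\nabla F(\bar v))$ and replace $1/\bar v$ by $(1-1/p)/\bar v+(1/p)/v$.
3. Call the optimizer on $\nabla F(\bar v)$ and output its mechanism.

**Theorem 8.** *On every workload, Algorithm 2 makes $\lceil p\ln(2m^2p^4)\rceil+2$ calls and has ratio at most $(e^3m)^{1/p}$.*

**Corollary 9.** *The entries of Table 1 hold. Moreover, $T_{\rm pool}(m,R)=\Theta(\ln m/\ln R)$ for large $m$ and all $1+m^{-1/20}\le R\le\sqrt m$.*

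## 7 Conclusions and Future Work

The gap that Xiao et al. found between total error and per-query error cannot be removed, in the worst case, by a few rounds of black-box weight tuning. In both regimes of Table 1, finding good weights takes a factor $\Theta(\log m)$ more calls than finding a good pool.

Several questions remain. Our bounds on $T_{\rm sel}$ do not match when $R\to\infty$ and $R=m^{o(1)}$. We do not know whether the lower bounds hold for counting queries with equal targets. Finally, the constants in the lower bounds are large, so they describe asymptotic behavior and do not predict the number of calls on a particular workload.

## References

[1] Y. Xiao, Z. Ding, Y. Wang, D. Zhang, D. Kifer. Optimizing fitness-for-use of differentially private linear queries. *PVLDB* 14(10), 2021.

[2] C. Li, G. Miklau, M. Hay, A. McGregor, V. Rastogi. The matrix mechanism: optimizing linear counting queries under differential privacy. *VLDB Journal*, 2015.

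[3] G. Yuan, Y. Yang, Z. Zhang, Z. Hao. Convex optimization for linear query processing under approximate differential privacy. *KDD*, 2016.

[4] R. McKenna, G. Miklau, M. Hay, A. Machanavajjhala. Optimizing error of high-dimensional statistical queries under differential privacy. *PVLDB*, 2018.

[5] G. He, Y. Xiao, J. Bai, X. Gu, Z. Ding, W. Yin, D. Kifer. Accurate and scalable matrix mechanisms via divide and conquer. arXiv:2604.00868.

[6] Y. Xiao, G. He, D. Zhang, D. Kifer. An optimal and scalable matrix mechanism for noisy marginals under convex loss functions. *NeurIPS*, 2023.

[7] C. J. Lebeda, A. Nikolov, H. Tang. Weighted Fourier factorizations: optimal Gaussian noise for differentially private marginal and product queries. arXiv:2512.21499.

[8] A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.

[9] A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. *ITCS*, 2024.

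[10] D. Bertsimas, V. Farias, N. Trichakis. On the efficiency-fairness trade-off. *Management Science*, 2012.

[11] S. Arora, E. Hazan, S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 2012.

[12] M. B. Cohen, B. Cousins, Y. T. Lee, X. Yang. A near-optimal algorithm for approximating the John ellipsoid. *COLT*, 2019.

[13] A. Ene, A. Vladu. Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares. *ICML*, 2019.

[14] D. Adil, R. Peng, S. Sachdeva. Fast, provably convergent IRLS algorithm for $p$-norm linear regression. *NeurIPS*, 2019.

[15] P. Klein, N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing*, 2015.

[16] J. M. Aguirre, D. M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476.

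[17] N. Golowich, S. Pattathil, C. Daskalakis, A. Ozdaglar. Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. *COLT*, 2020.

[18] X. Li, J. Yu, J. Jiang, J. Gao, A. Han. Beyond averaging in John ellipsoid approximation: high-accuracy algorithms in the leverage-score model. arXiv:2606.20082.

[19] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[20] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

[21] D. R. Fulkerson. Anti-blocking polyhedra. *Journal of Combinatorial Theory B*, 1972.

## Appendix A: Proofs from Section 3

**Proof of Lemma 1.** (a) The set $\mathcal X$ is convex. By Cauchy–Schwarz,
$$u_j(\mathbf X)=\min\{\mathbf z^\top\mathbf X\mathbf z:\mathbf l_j\mathbf z=1\}.\tag{2}$$
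This is a minimum of linear functions of $\mathbf X$, so it is concave.

(b) The set $\mathcal X$ is bounded, because $\mathrm{tr}(\mathbf X\mathbf B\mathbf B^\top)\le d$ and $\mathbf B\mathbf B^\top\succ0$. The optimizer's objective is $\mathrm{tr}(\mathbf C\mathbf X^{-1})$ with $\mathbf C=\mathbf L^\top\mathrm{diag}(\lambda)\mathbf L\succ0$. It is strictly convex and tends to infinity as $\mathbf X$ approaches a singular matrix. Hence it has a unique minimizer. The function $\max_jv_j$ also tends to infinity there, so OPT is attained.

If $\mathbf X_\lambda$ had privacy cost below 1, scaling it up would improve it. Finally, $u(\lambda)$ minimizes $\sum_j\lambda_j/u_j$ over the convex set $K$, and (1) is the first-order condition. ∎

## Appendix B: Proofs from Section 5

**Proof of Lemma 2.** (a) Take $m$ rows of a Sylvester–Hadamard matrix of order less than $2m$. The resulting columns $\xi\in\{\pm1\}^m$ have average outer product $\mathbf I$. Give $\mathbf W$ the column $(\sqrt{a_j}\,\xi_j)_j$ for every row $a$ of $\mathbf A$ and every such $\xi$. Then $\mathbf W\mathbf W^\top$ is diagonal and positive definite, so we may take $\mathbf B=\mathbf W$ and $\mathbf L=\mathbf I$.

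Let $\mathbf X\in\mathcal X$. Averaging its privacy constraints over $\xi$ gives $\sum_ja_j\mathbf X_{jj}\le1$ for each row $a$. By (2), $u_j(\mathbf X)\le\mathbf X_{jj}$, so $\mathbf Au(\mathbf X)\le\mathbf 1$. Conversely, if $u>0$ and $\mathbf Au\le\mathbf 1$, then $\mathrm{diag}(u)$ lies in $\mathcal X$ and has precisions $u$. This identifies $K$. It also shows that $\mathrm{diag}(u(\lambda))$ is optimal for $\lambda$, so it equals $\mathbf X_\lambda$ by uniqueness.

(b) The nonnegative vectors lying below some point of $G$ form a full-dimensional polytope that is closed downward in the orthant. Every such polytope has the form $\{u\ge0:\mathbf Au\le\mathbf 1\}$, where $\mathbf A\ge0$ has no zero column [21]. Apply (a). The minimizer lies in $G$ because the objective is strictly decreasing in each coordinate. If $\mathbf 1\in G$, then $\mathbf I\in\mathcal X$ has all variances equal to 1. ∎

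In the lower bounds we draw a random polytope containing $\mathbf 1$. We show that the scheme fails with probability at least $9/10$ over the polytope and the coins. Averaging then gives one fixed workload with the same failure probability.

### B.1 Proof of Theorem 3

Let $\ell=\log_2m$, and set
$$\tau=T/\ell,\qquad D=2T,\qquad \kappa=2^{-15}\tau^3,\qquad H=\left\lfloor\frac{\ell-D\log_2(2/\kappa)}{2+\tau}\right\rfloor.$$
Since $\ell/(2+\tau)\ge\ell/2-T/4$, we have
$$H\ge\ell/2-T/4-T\bigl(16+3\log_2(1/\tau)\bigr)-1.$$
Using $T\ge1$ and $2\log_23<3.2$, this gives
$$\frac{2^H}{4\cdot3^D}\ge\sqrt m\,(\tau/256)^{3T}.\tag{3}$$
If $H<0$, the claimed bound is below 1 and there is nothing to prove. Assume $H\ge0$.

**Step 1: a random tree of sets.** The nodes are the sequences $\nu$ of at most $D$ nonnegative integers whose sum $|\nu|$ is at most $H$. The leaves are those of length $D$. Every other node has the children $\nu k$ for $0\le k\le H-|\nu|$.

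The root holds the set $[m]$. Let $\rho_k=\kappa2^{-(2+\tau)k}$. An internal node splits its set $P_\nu$, uniformly at random, into sets $P_{\nu k}$ of size $\lfloor\rho_k|P_\nu|\rfloor$ and a remainder $O_\nu$. The remainder is nonempty because $\sum_k\rho_k<1$. A node at depth $i$ satisfies
$$|P_\nu|\ge m(\kappa/2)^i\,2^{-(2+\tau)|\nu|}\ge1.$$
The second inequality follows from the choice of $H$. The first follows by induction, using $\lfloor x\rfloor\ge x/2$ for $x\ge1$.

**Step 2: the polytope.** For a leaf, let $G_\nu=\{\mathbf 1\}\subset\mathbb R^{P_\nu}$. For an internal node, a point of $G_\nu$ is specified as follows. Choose $w\in[0,1]$ and put $x_k=w+(1-w)2^{-k}$. For each child, choose $0\le a_k\le\min(x_k,2w)$ and $u^k\in G_{\nu k}$. The point is
$$u=(2-w)\mathbf 1\ \text{ on }O_\nu,\qquad u=(x_k-a_k)\mathbf 1+a_ku^k\ \text{ on }P_{\nu k}.$$
The conditions are polyhedral in the variables $(w,a_k,a_ku^k)$. By induction, $G_\nu$ is a polytope with entries in $(0,2]$. It contains $\mathbf 1$, by taking $w=1$ and all $a_k=0$. Let $G$ be the polytope at the root.

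Taking $w=0$ gives a single point $u^\circ_\nu$, equal to 2 on $O_\nu$ and to $2^{-k}$ on $P_{\nu k}$. It does not depend on any split below $\nu$.

We always represent points with $a_k=\min(x_k,2w)$. This is possible because $G_{\nu k}$ is convex and contains $\mathbf 1$, so we can increase $a_k$ while moving $u^k$ toward $\mathbf 1$.

**Step 3: blind nodes.** Call $\lambda$ *blind* at an internal node $\nu$ if
$$13\sum_k4^k\lambda(P_{\nu k})\le\lambda(P_\nu).$$
For $\alpha\ge0$ and $\beta>0$, the *$(\alpha,\beta)$-problem* at $\nu$ is to minimize $\sum_{j\in P_\nu}\lambda_j/(\alpha+\beta u_j)$ over $G_\nu$. Its objective is strictly convex. We claim that at a blind node its solution is $u^\circ=u^\circ_\nu$.

Put $y_j=\lambda_j/(\alpha+\beta u_j^\circ)^2$, and let $u\in G_\nu$ have parameter $w$. On $O_\nu$, the entries of $u-u^\circ$ equal $-w$. On $P_{\nu k}$, they are at most $x_k+a_k-2^{-k}\le3w$. Also, $(\alpha+2\beta)/(\alpha+2^{-k}\beta)\le2^{k+1}$. Therefore
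$$\langle y,u-u^\circ\rangle\le\frac{w}{(\alpha+2\beta)^2}\Bigl(12\sum_k4^k\lambda(P_{\nu k})-\lambda(O_\nu)\Bigr)\le0.$$
This is the first-order condition, which proves the claim.

**Step 4: blind cuts.** A *cut* is a set $\mathcal C$ of internal nodes that meets every root-to-leaf path exactly once. Suppose $\lambda$ is blind at every node of a cut $\mathcal C$. We show two facts.

*(i) The reply depends only on $\lambda$ and the splits at or above $\mathcal C$.*

The vector $u(\lambda)$ solves the $(0,1)$-problem at the root. If $u$ solves the $(\alpha,\beta)$-problem at $\nu$ and $a_k>0$, then $u^k$ solves the $(\alpha+\beta(x_k-a_k),\,\beta a_k)$-problem at $\nu k$. If $a_k=0$, the choice of $u^k$ is irrelevant.

By Step 3, $u(\lambda)$ therefore lies in the subset of $G$ obtained by replacing $G_\nu$ with $\{u_\nu^\circ\}$ for each $\nu\in\mathcal C$. It is the unique minimizer over that subset, and the subset depends only on the stated splits.

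*(ii) Some entry of $u(\lambda)$ is at most $4\cdot3^D2^{-H}$.*

Walk down from the root, maintaining the following invariant at the current node $\nu$, of depth $i$. On $P_\nu$ we have $u(\lambda)=\beta u$, where $u$ solves the $(0,\beta)$-problem at $\nu$ and $\beta\le3^i2^{-|\nu|}$. Let $w$ be the parameter of $u$, and let $k^*=H-|\nu|$.

- If $w\le2^{-k^*}$, the entries of $u$ on $P_{\nu k^*}$ are at most $2x_{k^*}\le4\cdot2^{-k^*}$. This proves (ii).
- Otherwise let $k\ge0$ be least with $2^{-k}\le w$. Then $k\le k^*$ and $w\le2\cdot2^{-k}$, so $x_k\le\min(2w,\,3\cdot2^{-k})$. Hence $a_k=x_k$, and the invariant holds at $\nu k$ with $\beta x_k$ in place of $\beta$.

At a node of $\mathcal C$, Step 3 gives $w=0$. The walk thus ends in the first case at or before $\mathcal C$.

**Step 5: revealing the tree.** We reveal splits as the scheme runs. The frontier initially consists of the root. When $\lambda^t$ is submitted, we *test* every frontier node. To test a node, reveal its split. If $\lambda^t$ is blind there, add the node to $\mathcal C_t$. Otherwise test all its children. Abort if a leaf is ever to be tested. The next frontier consists of the children of the nodes in $\mathcal C_t$.

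As long as there is no abort, each $\mathcal C_t$ is a cut. By (i), the next weight vector is then a function of the coins and the revealed splits. So each test involves a split that is uniform given the past. By Markov's inequality and $1-2^{-\tau}\ge\tau/2$, the conditional probability that a test is not blind is at most
$$13\sum_k4^k\rho_k\le\frac{13\kappa}{1-2^{-\tau}}\le q:=\frac{\tau^2}{640}.$$

Suppose the process aborts at some leaf. All $2T$ proper ancestors of that leaf were tested, and at most one of these tests per round was blind. So at least $T$ were not blind. For a fixed leaf, this has probability at most $\binom{2T}{T}q^T\le(4q)^T$.

Since $H\le\ell/2$, the number of leaves is
$$\binom{H+D}{D}\le\bigl(e(1+H/D)\bigr)^D\le(4/\tau)^{2T}.$$
The process therefore aborts with probability at most $(64q/\tau^2)^T=10^{-T}$.

If it does not abort, (ii) applies to all $T$ replies. Each has privacy cost 1, and $\mathrm{OPT}\le1$. The theorem follows from (3). ∎

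### B.2 The Construction for Theorems 4 and 5

The parameters are integers $J,n\ge1$ and reals $0<f\le1/2$, $0<\sigma\le1$ and $\Gamma\ge1$. Put $s_i=\sigma\Gamma^{J-i}$, and assume that $s:=\sum_{i<J}s_i\le1$.

Fix a partition of $[m-1]$ into sets $Q_1,\dots,Q_J$, and write $Q_{>i}=\bigcup_{k>i}Q_k$. Independently for each *stage* $i$, draw nonempty sets
$$Q_i=S_{i,0}\supset S_{i,1}\supset\dots\supset S_{i,n},$$
each a uniformly random subset, of prescribed size, of the previous one. Let $b_1=\sigma$ and $b_r=1$ for $r\ge2$. For $1\le r\le n$, define the *move*
$$g_{i,r}=s_i\mathbf 1_{Q_{>i}}+b_r\mathbf 1_{S_{i,r-1}\setminus S_{i,r}}-(1-f)\mathbf 1_{S_{i,r}}.$$
We order the pairs $(i,r)$ lexicographically.

For $z=(z_{i,r})\ge0$, let $Z_i=\sum_rz_{i,r}$, and define the capacities
$$a_1=1,\qquad a_{i+1}=\min\{1,\ \Gamma(a_i-Z_i)\}.$$
Call $z$ *feasible* if $Z_i\le a_i$ for all $i$. Each $a_i$ is concave and piecewise linear in $z$, so the feasible vectors form a polytope. Let
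$$G=\Bigl\{\mathbf 1+\sum_{i,r}z_{i,r}g_{i,r}:\ z\text{ feasible}\Bigr\}.$$
Then $\mathbf 1\in G$, all entries of points of $G$ lie in $[f,3]$, and
$$u_j\le1-(1-f)Z_i+s\quad\text{for }j\in S_{i,n}.\tag{4}$$

Every point of $G$ has $u_m=1$. A pool of replies is $\mathrm{diag}(u)$ for some $u\in G$, so no larger multiple of it lies in $\mathcal X$. Its privacy cost is therefore exactly 1, and its ratio is at least $1/\min_ju_j$.

Call a feasible $z$ *exhausted* if $Z_i=a_i$ for some $i$.

**Lemma 10.** *An exhausted $z$ satisfies $\max_kZ_k\ge1-1/\Gamma$ and $\sum_kZ_k\ge1$.*

*Proof.* Let $Z_i=a_i$. If all $Z_k<1-1/\Gamma$, then all $a_k=1$ by induction. This gives $Z_i=1$, a contradiction. For the second claim, $a_{k+1}\ge a_k-Z_k$ for every $k$, so $Z_i=a_i\ge1-\sum_{k<i}Z_k$. ∎

Call $\lambda$ *blind* at $(i,r)$ if $\lambda(S_{i,r})\le(b_rf^2/20)\,\lambda(S_{i,r-1})$.

**Lemma 11.** *Suppose $\lambda$ is blind at $(i,r)$, and also at $(k,1)$ for every $k>i$. Then any feasible $z$ representing $u(\lambda)$ is exhausted and vanishes on all pairs after $(i,r)$.*

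*Proof.* Let $y_j=\lambda_j/u_j(\lambda)^2$, so that $\lambda_j/9\le y_j\le\lambda_j/f^2$. Blindness at $(i,r)$ gives
$$y(S_{i,r})\le\frac{b_r}{20}\lambda(S_{i,r-1}),\qquad y(S_{i,r-1}\setminus S_{i,r})\ge\frac19\cdot\frac{79}{80}\lambda(S_{i,r-1})>\frac{\lambda(S_{i,r-1})}{10}.$$
Hence $b_r\,y(S_{i,r-1}\setminus S_{i,r})>2y(S_{i,r})$.

Write $V_{k,r'}=\langle y,g_{k,r'}\rangle=s_ky(Q_{>k})+U_{k,r'}$. The last inequality gives $U_{i,r}>y(S_{i,r})>0$. For $r'>r$ we have $U_{i,r'}\le y(S_{i,r})$, so $V_{i,r'}<V_{i,r}$.

For $k>i$, the same argument at $(k,1)$ gives $U_{k,r'}\le U_{k,1}\le\sigma y(Q_k)$ for all $r'$. Since $\sigma\le s_k$, it follows that $V_{k,r'}\le s_ky(Q_{>i})=\Gamma^{i-k}s_iy(Q_{>i})$. In summary,
$$V_{i,r}>0,\qquad V_{k,r'}<\Gamma^{i-k}V_{i,r}\quad\text{for all }(k,r')\text{ after }(i,r).\tag{5}$$

Iterating $a_k\ge Z_k+a_{k+1}/\Gamma$ shows that
$$\omega:=a_i-Z_i-\sum_{k>i}\Gamma^{i-k}Z_k\ge0.$$
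Form $z'$ from $z$ by setting all entries after $(i,r)$ to zero and then increasing entry $(i,r)$ until stage $i$ uses its whole capacity. The vector $z'$ is feasible, because $a_1,\dots,a_i$ are unchanged. The corresponding point $u'\in G$ satisfies
$$\langle y,u'-u(\lambda)\rangle=\omega V_{i,r}+\sum_{(k,r')>(i,r)}z_{k,r'}\bigl(\Gamma^{i-k}V_{i,r}-V_{k,r'}\bigr).$$
The left side is at most 0 by (1). By (5), $\omega$ and all later entries of $z$ must vanish. In particular, $Z_i=a_i$. ∎

For fixed $\lambda$ and $S_{i,r-1}$, Markov's inequality bounds the probability that $\lambda$ is not blind at $(i,r)$ by
$$\frac{20\,|S_{i,r}|}{b_rf^2\,|S_{i,r-1}|}.$$
Let $q$ bound this quantity for all pairs, and let $q_1$ bound it for pairs with $r=1$.

**Lemma 12.** *Let $N=Jn$ and $T\le N$. For any $T$-call scheme, all replies are represented by exhausted vectors, except with probability at most*
$$\frac{qN}{N-T+1}+T(J-1)q_1.$$

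*Proof.* Run the scheme against a simulated optimizer. On receiving $\lambda^t$, the simulator reveals the unrevealed sets $S_{i,r}$ in order, until $\lambda^t$ is blind at the pair just revealed. It aborts if no sets remain. Otherwise it replies with the minimizer over those points of $G$ that use only revealed moves. In this simulation, $\lambda^t$ is a function of the coins and the sets revealed in earlier rounds.

Each revealed pair fails to be blind with conditional probability at most $q$. The expected number of such pairs is thus at most $qN$. An abort requires at least $N-T+1$ of them. Markov's inequality gives the first term.

Next, consider the event that some $\lambda^t$ is not blind at some pair $(k,1)$, with $k\ge2$, that was unrevealed when $\lambda^t$ was submitted. A union bound gives the second term.

If neither event occurs, Lemma 11 applies in every round. The true minimizer then uses only revealed moves, so it equals the simulated reply. By induction the true and simulated runs coincide, and every reply is exhausted. ∎

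### B.3 Proofs of Theorems 4 and 5

**Proof of Theorem 4.** Let $h=\lfloor(m-1)^{1/T}\rfloor\ge m^{1/T}/2$ and $f=\sqrt{200T/h}$. Then $1/f\ge m^{1/(2T)}/(20\sqrt T)$. If $f>1/2$, the claimed bound is below 1.

Otherwise take $J=\sigma=\Gamma=1$, $n=T$, and $|S_{1,r}|=h^{T-r}$ for $r\ge1$. Then $s=0$, and we may take $q=20/(f^2h)=1/(10T)$. By Lemma 12, with probability at least $9/10$ every reply has $Z_1=1$. Every pool then has $Z_1=1$ too. By (4), its ratio is at least $1/f$. ∎

**Proof of Theorem 5.** Throughout, $m$ exceeds a large absolute constant. Set
$$\Gamma=R^2,\quad f=\frac1{4R},\quad\sigma=m^{-1/4},\quad h=\lceil800/f^2\rceil,\quad n=1+\left\lfloor\frac{0.4\ln m}{\ln h}\right\rfloor.$$
Thus $n=\Omega(\ln m/\ln(2R))$. Let $J$ be any positive integer with
$$J\le J_{\max}:=1+\left\lfloor\frac{\ln m}{20\ln R}\right\rfloor.$$

*Checking the parameters.* Since $\ln R\ge m^{-1/20}/2$, we have $J\le m^{1/20}\ln m$. Also $\Gamma^{J-1}\le m^{1/10}$. Hence
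$$s\le\sigma J\Gamma^{J-1}\le m^{-1/10}\ln m<\frac{m^{-1/20}}8\le\frac{R-1}{2R^2}.$$
The last inequality follows by considering $R\le2$ and $R\ge2$ separately.

Choose the partition so that all $|Q_i|\ge m^{0.9}$. Let $|S_{i,r}|=h^{n-r}$ for $r\ge1$, so that $|S_{i,1}|\le m^{0.4}$. We may then take $q_1=320m^{-0.15}$ and $q=1/40$. For $T\le Jn/2$, the failure probability in Lemma 12 is at most
$$\frac1{20}+J^2nq_1\le\frac1{20}+320\,m^{-0.05}\ln^3m\le\frac1{10}.$$

Finally, suppose a feasible $z$ has some $Z_k\ge1-R^{-2}$. By (4), some precision is at most
$$R^{-2}+f(1-R^{-2})+s<\frac1{R^2}+\frac{R-1}{2R^2}+\frac{R-1}{2R^2}=\frac1R.\tag{6}$$

*Selecting.* Take $J=J_{\max}$. By Lemma 10 and (6), every exhausted reply has ratio above $R$. Therefore
$$T_{\rm sel}(m,R)>J_{\max}\,n/2=\Omega\left(\frac{\ln^2m}{\ln R\,\ln(2R)}\right).$$

*Pooling.* Take $J=\lfloor\Gamma/(\Gamma-1)\rfloor$. Then $J-1\le1/(\Gamma-1)\le1/(2\ln R)$, so $J\le J_{\max}$. By Lemma 10, a convex combination of exhausted vectors has $\sum_kZ_k\ge1$. It thus has some $Z_k\ge1/J\ge1-R^{-2}$, and (6) applies. Since $J\ge\max\{1,\,1/(4\ln R)\}$,
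$$T_{\rm pool}(m,R)>Jn/2=\Omega(\ln m/\ln R).\qquad∎$$

### B.4 Proof of Proposition 6

(a) All set sizes in both constructions are fixed. Each random polytope is therefore a coordinate permutation of one fixed polytope. It can be realized by permuting the rows of one fixed workload.

(b) Fix a polytope $G$ on which the scheme fails, and let $u^t$ be the precisions in its replies. Put $y_j^t=\lambda_j^t/(u_j^t)^2$. Apply Lemma 2(a) to the $T$ constraints $\langle y^t,u\rangle\le\langle y^t,u^t\rangle$. For the construction of Section B.2, add the constraint $u_m\le1$.

By (1), the new region contains $G$, so $\mathrm{OPT}\le1$. Each $u^t$ satisfies the first-order condition for $\lambda^t$ on the new region. The scheme thus receives the same replies and makes the same choice. The output still has privacy cost 1, by Lemma 1(b) or by the added constraint. The new workload has $d<2m(T+1)$.

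(c) Fix the coins, and let $u^1,\dots,u^T$ be the precisions in the replies. Apply Lemma 2(b) to their convex hull. The resulting workload gives the same replies, so the scheme outputs the same covariance. Its privacy cost on that workload is at most 1. Its precision vector therefore lies below a convex combination of the $u^t$, which is the precision vector of a pool. ∎
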